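# On Horn Box Fragments of Interval Temporal Logic over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diamond-free Horn fragment of Halpern and Shoham's interval logic is undecidable over discrete time. Bresolin, Muñoz-Velasco and Sciavicco asked what happens when only some of Allen's relations are kept, such as *meets* or *during* alone. We study this question over the integers, with irreflexive relations and without point intervals. Of the 4096 sets of relations, 53 give a P-complete satisfiability problem and 4040 give a PSpace-hard one; three are left open. In particular, every single relation is tractable, even together with *later* and its converse. For 63 of the 64 sets closed under converse, we determine whether the problem is P-complete, ExpTime-complete, ExpSpace-complete or undecidable.

## 1. Introduction

The logic **HS** [9] has one modality for each of Allen's twelve relations between distinct intervals: $A$ (meets), $B$ (begins), $E$ (ends), $D$ (during), $O$ (overlaps), $L$ (later) and their converses. It is undecidable, and two kinds of restriction have been used to tame it. The first keeps only some of the modalities. Over discrete orders its effect is fully understood [4], and is mostly negative: $D$ alone and $O$ alone are already undecidable [10, 3].

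The second restriction concerns the propositional part. Horn clauses whose literals contain only boxes form the *Horn box* fragment. This fragment of **HS** is P-complete over dense orders and under a reflexive reading of the relations [2, 5]. Over discrete orders with the standard irreflexive relations, it is undecidable [5].

Bresolin, Muñoz-Velasco and Sciavicco [7] proved that the Horn box fragments of **K**, **T**, **K4** and **S4** are P-complete. They closed by asking about the combination of the two restrictions in discrete time, naming $A$ and $D$ as test cases. The closest earlier work on this question is their paper [6]. It reports that the Horn box fragment of $A\bar A$ is P-complete and that most of its extensions are intractable.

In this paper we locate the tractability border over $\mathbb Z$ for all but three sets $S$ of relations. Write $S^\circ=S\setminus\{L,\bar L\}$.

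| Set of relations | Number of sets | Horn box satisfiability over $\mathbb Z$ |
|---|---|---|
| $S^\circ$ has at most one element, or is $B\bar B$ or $E\bar E$; or $S=D\bar D$ | 53 | P-complete |
| $D\bar DL$, $D\bar D\bar L$, $D\bar DL\bar L$ | 3 | left open |
| all others | 4040 | PSpace-hard |

We also settle all converse-closed sets except $D\bar DL\bar L$. Three outcomes stand out.

- The fragment $D\bar D$ is polynomial, but adding any relation other than $L,\bar L$ makes it undecidable.
- The fragment $A\bar AB\bar B$, undecidable over $\mathbb Z$ with all Boolean connectives [4, 12], becomes ExpSpace-complete.
- The fragment $A\bar A$ is ExpTime-complete. The polynomial bound reported in [6] therefore cannot hold for the problem as defined here. No result of [6] is used below.

Section 2 fixes the language. Section 3 separates the fragments by their ability to shift a pattern along the time line. Section 4 derives the complexity bounds, and Section 5 lists what remains open.

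## 2. Syntax and Semantics

An *interval* is a pair $[x,y]$ of integers with $x<y$. Its *length* is $\ell=y-x$. The relation $[x,y]\,R\,[x',y']$ is defined by

$$
\begin{array}{lll}
A:\ x'=y, & B:\ x'=x,\ y'<y, & D:\ x<x',\ y'<y,\\
L:\ y<x', & E:\ x<x',\ y'=y, & O:\ x<x'<y<y'.
\end{array}
$$

We write $\bar R$ for the converse of $R$, and call $J$ an *$R$-neighbour* of $I$ if $I\,R\,J$. A valuation assigns a set of intervals to each letter. The formula $[R]\psi$ holds at $I$ if $\psi$ holds at all $R$-neighbours of $I$, and $\langle R\rangle$ is the dual operator. As in [5], the *Horn box formulas* over a set $S$ of relations are

$$
\lambda::=\top\mid\bot\mid p\mid[R]\lambda\quad(R\in S),\qquad
\varphi::=\lambda\mid[U](\lambda_1\wedge\dots\wedge\lambda_k\to\lambda)\mid\varphi\wedge\varphi,
$$

where $[U]$ ranges over all intervals. The problem $\mathrm{Sat}(S)$ asks whether such a formula holds at some interval under some valuation.

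The *mirror* map $[x,y]\mapsto[-y,-x]$ fixes $D$ and $\bar D$. It exchanges $B$ with $E$, $\bar B$ with $\bar E$, and each of $A,O,L$ with its converse. Mirror sets therefore have the same complexity.

It is convenient to work with rules. The *$S$-terms* are

$$
t::=\top\mid\bot\mid\iota\mid p\mid t\wedge t\mid t\vee t\mid[R]t\mid\langle\bar R\rangle t\qquad(R\in S).
$$

An *$S$-program* is a finite set of *rules* $t\to p$ and *constraints* $t\to\bot$. It is *satisfiable* if they all hold everywhere under some valuation in which $\iota$ denotes a single interval. It is *flat* if each body is a conjunction of letters (possibly including $\iota$), or $[R]p$, or $\langle\bar R\rangle p$.

**Lemma 2.1.** $\mathrm{Sat}(S)$, satisfiability of $S$-programs and satisfiability of flat $S$-programs are polynomially equivalent.

*Proof.* As observed in [5], $t\to[R]t'$ holds everywhere exactly when $\langle\bar R\rangle t\to t'$ does. This removes boxes from heads, and a conjunct $\lambda$ is treated as $\iota\to\lambda$. Terms are monotone, so a program can be flattened by naming its subterms with fresh letters.

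Conversely, the same equivalence turns flat rules into Horn box clauses. We treat $\iota$ as a letter and add it as a conjunct. Since $\iota$ occurs in no head, shrinking it to a single interval preserves the clauses. ∎

A finite nonempty set $C\subseteq\mathbb Z$ of *anchors* divides $\mathbb Z$ into *zones*: the singletons of $C$ and the maximal segments without anchors. A *cell* consists of all intervals whose left and right endpoints lie in two given zones. An *$S$-system* with anchors $C$ is a list of equations

$$
X_i=\nabla_i f_i\qquad(1\le i\le m)
$$

in unknown sets of intervals. Each $\nabla_i$ is $[R]$ or $\langle\bar R\rangle$ with $R\in S$. Each $f_i$ is a monotone Boolean function of the unknowns, and may depend on the cell where it is evaluated.

A system has a least solution, reached from the empty sets in possibly transfinitely many *stages*. We shall often *freeze* some of its values, and use the fact that the others form the least solution of the remaining equations. Indeed, a smaller solution would combine with the frozen values into a smaller pre-fixed point of the whole system.

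Once $\iota$ is chosen, a program gives a system whose unknowns are its modal subterms and whose anchors are the endpoints of $\iota$. The letters are recovered from the unknowns and $\iota$ by propositional Horn closure. The program is satisfiable with this $\iota$ exactly when the least solution meets the constraints.

A *half-plane* is a set of intervals defined by one of $x\le c$, $x\ge c$, $y\le c$, $y\ge c$, where $c$ may be infinite.

**Lemma 2.2.** Let $\Pi$ be a satisfiable $S$-program of size $n$. There is an $S^\circ$-system with at most $n$ unknowns and $n+2$ anchors with the following property. Some valuation satisfying $\Pi$ is determined, at each interval, by the cell and by the values of the least solution there.

*Proof.* Let $V$ satisfy $\Pi$. Under $V$, each subterm beginning with an $L$- or $\bar L$-operator denotes a half-plane. Replace the outermost such subterms by these fixed half-planes, and take their finite bounds as additional anchors.

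Let $V'$ be the least valuation satisfying the new rules. Then $V'\subseteq V$, so under $V'$ each replaced subterm denotes a subset of its half-plane. Hence $V'$ satisfies the original rules. It meets the constraints because $V$ does. ∎

## 3. Expressive Power

We first show that certain fragments can produce only a few irregularities on the time line. We then show that the hard fragments can move patterns along it.

A set of intervals is *$(C,k)$-regular* if membership depends only on the cell and on $\min(\ell,k)$. This refines the zone decompositions of [2, 5]. The least solution of a system is *small* if all its sets are $(C',k)$-regular for some $C'\supseteq C$, with $|C'|$ and $k$ bounded by a fixed polynomial in $m+|C|$.

Our basic tool is one-dimensional, and is akin to the treatment of box-only Horn LTL in [1]. A *line system* lives on a segment of $\mathbb Z$ divided into finitely many segments, called *blocks*. It has $m$ equations

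$$
Y_i=\{s: \mathsf Q s'<s\ \ f_i(s')\}\quad\text{or}\quad Y_i=\{s: \mathsf Q s'>s\ \ f_i(s')\},\qquad \mathsf Q\in\{\exists,\forall\}.
$$

Here $f_i(s')$ is monotone in the values of the unknowns at $s'$, and may depend on the block of $s'$. A block is *long* if it has at least $2m+2$ points.

**Lemma 3.1.** In the least solution of a line system, every unknown is constant on each block minus its first $m$ and last $m$ points. Changing the size of a finite long block, while keeping it long, changes the least solution only by resizing this constant part.

*Proof.* Each $Y_i$ is an initial or a final segment, so it has at most one boundary. Define the rank of this boundary as the stage at which the adjacent member enters $Y_i$. By symmetry, suppose that $s\notin Y_i$ and $s+1\in Y_i$.

If $Y_i$ is existential, then $f_i(s)$ became true at an earlier stage, and $f_i(s-1)$ never does. If $Y_i$ is universal, the same holds for $f_i(s+2)$ and $f_i(s+1)$. When the two points exist and lie in one block, monotonicity gives an unknown with a boundary between them, and this boundary has smaller rank.

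Repeating the argument gives a sequence of distinct boundaries, each at distance one from the previous one. It has at most $m$ members, and it stops only at distance one from the border of a block. This proves the first claim.

Resizing a constant part, while keeping at least two points in it, preserves the equations. So each of the two least solutions transfers to a solution of the other system. By minimality they correspond. ∎

**Lemma 3.2.** $\{A\}$-systems and $\{B,\bar B\}$-systems have small least solutions.

*Proof.* For $A$, order each cell coordinatewise. By induction on stages, all unknowns are upward closed in each cell. Indeed, let $[x,y]\le[x',y']$ lie in one cell. A witness $[z,x]$ for $\langle\bar A\rangle f$ gives the witness $[z,x']$. Also, every $A$-neighbour $[y',z]$ of the second interval lies above the $A$-neighbour $[y,z]$ of the first. Each unknown depends on one endpoint only, so one new anchor per unknown and zone suffices, with $k=1$.

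For $B\bar B$, the intervals with a fixed left endpoint $x$ form a line system whose blocks are the zones of $y$. As $x$ varies within a zone, only the size of the first block can change. Add all points within $2m+3$ of $C$ as anchors, and apply Lemma 3.1 with $k=m+1$. ∎

**Lemma 3.3.** For $R\in\{D,\bar D,O\}$, every $\{R\}$-system has a small least solution.

*Proof.* We cut each cell into independent line systems. Let $v$ be $(1,-1)$, $(-1,1)$ or $(1,1)$ for $R=D$, $\bar D$ or $O$ respectively. Write $I\preceq I'$ if each endpoint of $I'$ equals that of $I$ or is displaced from it in the direction given by $v$.

*Step 1: contributions of cells.* The *contribution* of a cell $Q'$ to an unknown on a cell $Q$ is obtained by restricting the quantifier to neighbours in $Q'$. We claim that, if $f$ is upward closed in each cell, then every contribution is upward closed. We also claim that for $Q'\ne Q$ it is the restriction of a half-plane to $Q$.

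For $D$ and $\bar D$, upward closure is immediate. These relations consist of one inequality for each endpoint. When $Q'\ne Q$, one of the two inequalities is decided by the zones, which gives the second claim.

For $O$, intervals of length 1 have no neighbours, and we leave them aside. Add $C+1$ to the anchors, and use *shifted* cells, determined by the zones of $x+1$ and $y$. These refine the original cells. Let $[x,y]\preceq[x',y']$ lie in one shifted cell.

- An $\bar O$-neighbour $[a,b]$ of the first gives the $\bar O$-neighbour $[a,\max(b,x'+1)]\succeq[a,b]$ of the second. It lies in the same cell as $[a,b]$, because $b$ changes only if $x+1\le b\le x'+1$.
- An $O$-neighbour $[a,b]$ of the second gives the $O$-neighbour $[\min(a,y-1),b]\preceq[a,b]$ of the first. It lies in the same cell as $[a,b]$, because $a$ changes only if $y\le a+1\le y'$.

This proves upward closure. Now let $Q'\ne Q$, and consider $\langle\bar O\rangle f$ at $[x,y]$. If the right zones differ, the contribution depends only on $x$. Otherwise $a<x$ is decided by the zones and $b$ can be raised to $y-1$, so it depends only on $y$. For $[O]f$, the contribution depends only on $y$ if the left zones differ. Otherwise $y<b$ is decided and $a$ can be lowered to $x+1$, so it depends only on $x$.

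Both claims follow. By induction on stages, all unknowns are upward closed in each cell.

*Step 2: lines.* Fix $Q$ and freeze everything outside it. The other cells then contribute fixed half-planes. Let $C_1$ consist of the borders of the cells and the finite bounds of these half-planes, for all $Q$. Its size is polynomial.

If $I\in Q$ has an $R$-neighbour in $Q$, then $I+v$ is the least one. If it has an $\bar R$-neighbour in $Q$, then $I-v$ is the greatest one. All stages of the frozen system are upward closed. Hence the contributions of $Q$ to itself can be computed by quantifying along the line $(I+\mathbb Zv)\cap Q$. They form a line system with $m$ unknowns, whose blocks are cut out by the cells of $C_1$.

*Step 3: long intervals.* Call $I,I'\in Q$ a *step* of an unknown $X$ if they differ by one in a single endpoint, $I\in X$ and $I'\notin X$. Then $I-v\preceq I'$, so $I-v\notin X\cap Q$. By Lemma 3.1, $I$ is within $m+1$ points of an end of its block. Thus an endpoint of $I$ is within $O(m)$ of $C_1$, or else $R\ne O$ and $I$ has length $O(m)$.

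Choose $k=O(m)$ above the latter bound, or $k=2$ for $O$. By upward closure, each row and each column of $Q$ contains at most one step of $X$. So the steps among intervals of length at least $k$ occur at polynomially many values of the moving endpoint. Add these values to $C_1$, obtaining $C_2$. In each cell of $C_2$, every unknown is constant on the intervals of length at least $k$. This finishes the case of $O$.

*Step 4: short intervals.* Let $R\ne O$ and let $I=[x,y]$ be shorter than $k$. Suppose that its centre is at distance at least $h$ from every $(c+c')/2$ with $c,c'\in C_1$, where $c=c'$ is allowed and $h=O(m)$ is sufficiently large.

The line through $I$ consists of intervals $[x-j,y+j]$. It meets anchors at the values $j=x-c$ and $j=c'-y$. Passing to $[x+1,y+1]$ raises the values of the first kind by one, and lowers those of the second kind by one. So a block changes size only if it is the innermost one or lies between values of different kinds. Such blocks are long by the choice of $h$, since

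$$(x-c)-(c'-y)=x+y-c-c'.$$

By Lemma 3.1, the unknowns agree on $[x,y]$ and $[x+1,y+1]$. It remains to add as anchors all points within $h+k$ of $C_2$ or of one of these midpoints. ∎

When $D$ and $\bar D$ are both present, the unknowns are monotone in opposite directions and Step 1 fails. The symmetry about the initial interval allows us to separate the two kinds.

**Lemma 3.4.** For every choice of $\iota$, the system of a $\{D,\bar D\}$-program has a small least solution.

*Proof.* Let $\iota=[0,n]$. For $I=[x,y]$, put

$$
d=|x+y-n|,\qquad \rho=d+\ell=\max(2y-n,\,n-2x),\qquad \eta=d-\ell=\max(2x-n,\,n-2y).
$$

A bound on $\rho$ or $\eta$ is expressed by two anchors. A set is *down* if it is closed under subintervals, and *up* if it is closed under superintervals. We write ${\downarrow}$ and ${\uparrow}$ for these closures. Every unknown is down or up. We regard $\iota$ as the conjunction of the down set $\rho\le n$ and the up set $\eta\le-n$.

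Call a set *central* if, with each member, it contains all intervals of the same length and no larger $d$. The neighbours of $I$ of a given length have centres that fill a segment symmetric about the centre of $I$. The size of this segment depends only on the two lengths. The least and greatest values of $d$ on it are therefore nondecreasing in $d(I)$. Hence all our operators preserve centrality, as do their versions for non-strict inclusion. In particular, the least solution is central.

Moving one endpoint and then using centrality gives the following.

> $(*)$ A central down set containing $J$ contains every $I$ with $\rho(I)\le\rho(J)$ and $\ell(I)\le\ell(J)$. A central up set containing $J$ contains every $I$ with $\eta(I)\le\eta(J)$ and $\ell(I)\ge\ell(J)$.

Let $P$ be central and down, and let $N$ be central and up. Put $F=P\wedge N$ and $G=\neg P\wedge\neg N$. Then

$$
\begin{aligned}
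{\downarrow}F&=P\wedge(\rho\le\sup\nolimits_F\rho), & {\uparrow}F&=N\wedge(\eta\le\sup\nolimits_F\eta),\\
{\uparrow}G&=\neg P\wedge(\rho\ge\inf\nolimits_G\rho), & {\downarrow}G&=\neg N\wedge(\eta\ge\inf\nolimits_G\eta).
\end{aligned}
$$

The inclusions from left to right are clear. For the converse in the first identity, take $I\in P$ and $J\in F$ with $\rho(I)\le\rho(J)$. If $\ell(I)\le\ell(J)$, apply $(*)$ to ${\downarrow}F$. Otherwise $\eta(I)\le\eta(J)$, so $(*)$ gives $I\in N$ and hence $I\in F$.

For the third identity, take $I\notin P$ and $J\in G$ with $\rho(J)\le\rho(I)$. If $\ell(J)\le\ell(I)$, apply $(*)$ to the complement of ${\uparrow}G$. Otherwise $\eta(J)\le\eta(I)$, so $(*)$ gives $I\notin N$ and hence $I\in G$. The other two identities follow by exchanging $P$ with $N$ and $\rho$ with $\eta$, and reversing the comparisons of lengths.

Write the argument of each diamond as a disjunction of terms $P\wedge N$, where $P$ collects the down conjuncts and $N$ the up conjuncts. Similarly, write the argument of each box as a conjunction of clauses $P\vee N$. Make the following replacements, with the thresholds $c$ given by the four identities in the least solution:

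| Operator | Original | Replacement |
|---|---|---|
| $\langle\bar D\rangle$ | $P\wedge N$ | $P\wedge(\rho\le c)$ |
| $\langle D\rangle$ | $P\wedge N$ | $N\wedge(\eta\le c)$ |
| $[D]$ | $P\vee N$ | $P\vee(\rho<c)$ |
| $[\bar D]$ | $P\vee N$ | $N\vee(\eta<c)$ |

The result is a $\{D\}$-system together with an independent $\{\bar D\}$-system. The original least solution $V$ solves it, so its least solution $V'$ is contained in $V$. Moreover, $V'$ is central, and the thresholds computed from $V'$ are no larger than those computed from $V$. So $V'$ is a pre-fixed point of the original system, and $V'=V$.

It remains to count the thresholds, since the normal forms may be exponential. Fix a number $c$. For each length, take the interval with $x+y\ge n$ and $\rho\ge c$ that has the least $d$. These intervals form a chain under inclusion. By centrality, $F$ has a member with $\rho\ge c$ exactly when it meets this chain.

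On a chain, initial and final segments have a common point exactly when each initial one meets each final one. Hence $\sup_F\rho$ is the minimum of the corresponding values for pairs of conjuncts, one down and one up, where $\top$ is allowed. The other three thresholds are treated in the same way. The chains are given by the least $d$ subject to $\eta\ge c$, the greatest $d$ subject to $\rho\le c$, and the greatest $d$ subject to $\eta\le c$.

So there are $O(m^2)$ thresholds in all, and Lemma 3.3 applies. ∎

Call $S$ *tame* if $|S^\circ|\le1$, or $S^\circ$ is $\{B,\bar B\}$ or $\{E,\bar E\}$, or $S=\{D,\bar D\}$. Lemmas 2.2 and 3.2–3.4, with their mirror images, give a small-model theorem.

**Theorem 3.5.** If $S$ is tame, every satisfiable $S$-program has a $(C,k)$-regular satisfying valuation. Here $C$ contains the endpoints of $\iota$, and $|C|$ and $k$ are polynomial in the size of the program.

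We now turn to the other fragments. A set $P\subseteq\mathbb Z$ will be represented on one of the following *tracks*:

$$
c(P)=\{[x,y]:x\in P\},\qquad r(P)=\{[x,y]:y\in P\},\qquad e_j(P)=\{[x,x+j]:x\in P\}.
$$

We also use the restrictions $c'$ and $r'$ of $c$ and $r$ to length at least 2, and the track $e^+(P)=e_1(P)\cup\{\ell\ge2\}$. Every track commutes with binary intersections and nonempty unions.

Call $P$ *sparse* if its elements are at least 4 apart. A *shift by $d$* on a track $e$ is a term $\sigma(p)$ that maps $e(P)$ to $e(P+d)$ for every sparse $P$. A *seed* is a term that denotes some $e(\{z\})$ whenever $\iota$ meets certain satisfiable constraints.

**Theorem 3.6.** Let $S$ consist of two relations other than $L,\bar L$, and let $S$ differ from $A\bar A$, $B\bar B$, $E\bar E$ and $D\bar D$. Then some track has a seed and a nonzero shift given by $S$-terms.

*Proof.* The following length tests are available.

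- With $B$, the term $[B]^j\bot$ says $\ell\le j$. With $\bar B$, the term $\langle B\rangle^j\top$ says $\ell>j$. The same holds for $E$ and $\bar E$.
- With $D$, the term $[D]^j\bot$ says $\ell\le2j$. With $\bar D$, the term $\langle D\rangle\top$ says $\ell\ge3$.
- With $O$, the terms $[O]\bot$ and $\langle\bar O\rangle\top$ say $\ell\le1$ and $\ell\ge2$. Their mirror images serve for $\bar O$.

Up to mirror images, the table below covers all pairs. It uses the abbreviations

$$
\alpha p=\langle\bar A\rangle(p\wedge\ell\le2),\qquad \beta p=[A](p\vee\ell\ge3),
$$
$$
\gamma p=[\bar O](p\vee\langle O\rangle p)\wedge\ell\ge2,\qquad \varepsilon p=\langle\bar O\rangle(p\wedge[O]p).
$$

| | Relations | Track | $\sigma(p)$ | $d$ |
|---|---|---|---|---|
| 1 | $A$ with $B,E,O$ or $\bar O$ | $c$ | $\langle\bar A\rangle(p\wedge\ell\le1)$ | $1$ |
| 2 | $A$ with $\bar B$ or $\bar E$ | $r$ | $[A](p\vee\ell\ge2)$ | $-1$ |
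| 3 | $AD$ | $c$ | $\alpha p\wedge\alpha\alpha p$ | $2$ |
| 4 | $A\bar D$ | $c$ | $\langle\bar A\rangle\beta\beta[A][\bar D][\bar D]\langle D\rangle p$ | $-3$ |
| 5 | $O$ with $B,E$ or $D$ | $e_2$ | $\langle\bar O\rangle p\wedge\ell\le2$ | $1$ |
| 6 | $O$ with $\bar B,\bar E$ or $\bar D$ | $r'$ | $[O](p\vee\ell\ge3)\wedge\ell\ge2$ | $-1$ |
| 7 | $BE$ | $e_1$ | $\langle\bar E\rangle[B]p$ | $1$ |
| 8 | $BD$ | $e_1$ | $\langle\bar D\rangle[B][B]p$ | $1$ |
| 9 | $B\bar E$ | $e_1$ | $\langle\bar B\rangle(\langle E\rangle p\wedge\ell\le2)$ | $-1$ |
| 10 | $B\bar D$ | $e_1$ | $\langle\bar B\rangle(\langle D\rangle p\wedge\ell\le3)\wedge\ell\le1$ | $-1$ |
| 11 | $\bar BD$ | $e_2$ | $\langle\bar D\rangle(\langle B\rangle p\wedge\ell\le4)\wedge\ell\ge2$ | $1$ |
| 12 | $\bar B\bar E$ | $e^+$ | $[\bar E]\langle B\rangle p$ | $1$ |
| 13 | $\bar B\bar D$ | $e^+$ | $[\bar D]\langle B\rangle\langle B\rangle p$ | $1$ |
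| 14 | $O\bar O$ | $c'$ | $\varepsilon\gamma p$ | $1$ |

Except in rows 3, 4 and 14, unfolding the definitions gives the stated shift for every $P$, sparse or not.

In row 3 we obtain $(P+\{1,2\})\cap(P+\{2,3,4\})$, which is $P+2$ for sparse $P$.

In row 4, the term $[A][\bar D][\bar D]\langle D\rangle p$ denotes $r(Q)$ with $Q=P+\{-1,0,1\}$. Applying $\beta\beta$ selects the $y$ with $y+2,y+3,y+4\in Q$. For sparse $P$ this means $y+3\in P$. Finally, $\langle\bar A\rangle$ converts $r$ into $c$.

In row 14, $\langle O\rangle c'(P)$ says that some interior point lies in $P$, and $[O]c'(P)$ says that all do. For both $\gamma$ and $\varepsilon$, the decisive $\bar O$-neighbour of $[x,y]$ is therefore $[x-1,x+1]$. So $\gamma$ yields $c'(P\cup(P+1))$ and $\varepsilon$ yields $c'(P\cap(P+1))$. Their composition shifts sparse sets by one.

It remains to give seeds. Lengths of $\iota$ can be excluded by constraints $\iota\wedge\text{test}\to\bot$. The constraint $\langle\bar B\rangle^j\iota\to\bot$, or its $E$-version, bounds the length by $j$. The constraint $\langle\bar D\rangle\iota\to\bot$ bounds it by 2.

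- Rows 1, 3 and 4 use $\langle\bar A\rangle\iota$, and row 2 uses $[A]\langle\bar A\rangle\iota$.
- Rows 5 and 6 force length 2, and use $\iota$ and $\sigma(\iota)$ respectively.
- Rows 7–10 force length 1 and use $\iota$.
- Row 11 forces length at most 2 and uses $\sigma(\iota)$.
- Rows 12 and 13 force length 1 and use $\iota\vee\ell\ge2$.
- Row 14 forces length 2 and uses $\langle\bar O\rangle\iota$. Here lengths above 2 are excluded by $\langle\bar O\rangle\iota\wedge\langle\bar O\rangle\langle O\rangle\iota\to\bot$. ∎

The pair $A\bar A$ comes with none of these length tests. It can nevertheless number exponentially many consecutive points, by deriving the bits of each point from the most significant to the least. Take the right endpoint of $\iota$ as the origin.

**Lemma 3.7.** For every $N$ there is an $\{A,\bar A\}$-program of size polynomial in $N$ with the following least valuation. For $1\le i\le N$ and $a\in\{0,1\}$, the letter $b_i^a$ denotes $c(P)$, where $P$ is the set of $z\ge0$ such that bit $i$ of $\mathrm{val}(z)=\min(z,2^N-1)$ equals $a$.

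*Proof.* We have $[A]c(P)=r(P)$ and $\langle\bar A\rangle r(P)=c(P)$. So any positive Boolean combination $\psi(x,z)$ of properties of the two endpoints is a term. Moreover, $\langle\bar A\rangle\psi$ and $[\bar A]\psi$ express $\exists x<z\,\psi$ and $\forall x<z\,\psi$ on the track $c$. Starting from $\langle\bar A\rangle\iota=c(\{0\})$, we define $z\ge0$ using $\langle\bar A\rangle$, and $z<0$ using $\langle A\rangle$.

Let bit 1 be the most significant. Let $\psi_i(x,z)$ say that $x$ and $z$ agree on the bits before $i$, and that the remaining bits of $x$ are $01\dots1$. Let $\psi_i'$ be its negation. Write both positively, using $b_j^0$ as the complement of $b_j^1$. The rules are

$$
\exists x<z\ \psi_i(x,z)\ \to\ b_i^1(z),\qquad
z\ge0\ \wedge\ \forall x<z\,\big(x<0\vee\psi_i'(x,z)\big)\ \to\ b_i^0(z).
$$

Nothing is derived at negative points. For $z\ge0$, bit $i$ of $\mathrm{val}(z)$ is 1 exactly when some $x$ with $0\le x<z$ has the value described by $\psi_i$. The bodies mention only earlier points and earlier bits of $z$. The claim follows by lexicographic induction on $(z,i)$. ∎

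## 4. Complexity

We begin by turning regular valuations into an algorithm.

**Lemma 4.1.** Given a flat program $\Pi$ and a number $N$, there is a test, running in time polynomial in $|\Pi|+N$, that accepts only satisfiable programs. It accepts whenever $\Pi$ has a $(C,N)$-regular satisfying valuation such that $|C|\le N$ and $C$ contains the endpoints of $\iota$.

*Proof.* The *class* of an interval consists of its cell and $\min(\ell,N)$. Call two tuples of points *$h$-similar* if they have the same order type, and corresponding distances between consecutive points are equal or both at least $h$.

If two tuples are $3h$-similar, any two points added to one can be matched in the other so that the results are $h$-similar. To see this in a large gap, copy the pieces shorter than $h$, and give the others size at least $h$.

Shrink to $9N$ every larger distance between consecutive anchors, and transfer the valuation class by class. Apply the matching argument twice. Each new interval then has an old counterpart of the same class, whose $R$-neighbours realize the same classes for every $R$. So all flat rules and constraints remain true.

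After a translation, the valuation is $(C_0,N)$-regular for $C_0=\{0,\dots,9N^2\}$. For each choice of $\iota$ with endpoints in $C_0$, introduce a propositional variable for every letter and class. The instances of flat rules and constraints are Horn clauses in these variables. By the matching argument, it suffices to instantiate them at intervals within $6N$ of $C_0$, with neighbours within $8N$ of $C_0$. We obtain polynomially many instances of propositional Horn satisfiability, each of polynomial size. ∎

The lower bounds use the standard Horn encoding of deterministic computations, as for Horn LTL [8]. Write the successive configurations of a deterministic Turing machine, each of length $T$ including an end marker, as one word $w_0w_1\dots$. There is a function $\delta$ such that $w_{j+T}=\delta(w_{j-1},w_j,w_{j+1})$ for $j\ge1$. Suppose that terms $\mathrm{sh}_j$ shift positions by $j$, and that $w_0,\dots,w_T$ are recorded in letters $p_a$. Then the least solution of

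$$
\mathrm{sh}_{T+1}(p_a)\wedge\mathrm{sh}_T(p_b)\wedge\mathrm{sh}_{T-1}(p_c)\ \to\ p_{\delta(a,b,c)}\tag{1}
$$

records the whole word.

**Theorem 4.2.** Over $\mathbb Z$, the problem $\mathrm{Sat}(S)$ is P-complete if $S$ is tame. It is PSpace-hard if $S$ is not tame and $S^\circ\ne\{D,\bar D\}$.

*Proof.* For tame $S$, membership in P follows from Lemma 2.1, Theorem 3.5 and Lemma 4.1. Hardness is inherited from propositional Horn logic.

Any $S$ as in the second claim contains $A\bar A$ or a pair covered by Theorem 3.6. The first case is treated in Lemma 4.3 below. In the second, take a polynomial-space machine, and let $z$ be the point of the seed. Represent position $j$ by $z+4dj$, so that all sets of positions are sparse. Put $\mathrm{sh}_j=\sigma^{4j}$, record $w_0,\dots,w_T$ by shifting the seed, and add the rules (1).

On tracks other than $e^+$, add $p_a\to\bot$ for each accepting symbol $a$. The program is then satisfiable exactly when the machine does not accept.

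On $e^+$, add $\ell\ge2\to p$ for every letter $p$. The terms $[\bar B]\langle E\rangle p$ in row 12 and $[\bar B][\bar B]\langle D\rangle p$ in row 13 shift arbitrary sets by $-1$. Collect the accepting positions in a letter $q$, close $q$ under this shift, and add $\iota\wedge q\to\bot$. The same equivalence holds. ∎

There are $13\cdot4+1=53$ tame sets, and three other sets have $S^\circ=\{D,\bar D\}$. This gives the counts in the introduction. We now refine the picture on the hard side.

**Lemma 4.3.** If $S^\circ=\{A,\bar A\}$, then $\mathrm{Sat}(S)$ is ExpTime-complete.

*Proof.* For hardness, use Lemma 3.7. The condition $\mathrm{val}(z)=\mathrm{val}(x)+j<2^N-1$ has a positive formula of polynomial size in the letters $b_i^a$. Conjoining it with $p(x)$ and applying $\langle\bar A\rangle$ gives a shift by $j$ within $[0,2^N-2]$. Given an exponential-time machine, choose a polynomial $N$ so that its computation fits in this range. Describe $w_0,\dots,w_T$ by tests on $\mathrm{val}$, add the rules (1), and forbid accepting symbols.

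For the upper bound, eliminate $L$ and $\bar L$ using $L=A\circ A$. Every unknown now depends on one endpoint. The *type* of a point records the values of the unknowns there, and which endpoint of $\iota$ it is, if any. In the least solution, make the first and last occurrences of every type anchors, when they exist.

Within a zone, the sets of types to the left and to the right of a point are constant. If we freeze all other points, the equations at a point therefore depend only on its zone. Hence types are constant on zones, and Lemma 4.1 applies with exponential $N$. ∎

The next upper bound scans a model by right endpoints, as is usual for these logics [12]. The Horn restriction removes the need to count intervals.

**Lemma 4.4.** If $\{A,B\}\subseteq S\subseteq\{A,\bar A,B,\bar B,L,\bar L\}$, then $\mathrm{Sat}(S)$ is ExpSpace-complete.

*Proof.* Row 1 of Theorem 3.6 shifts arbitrary sets by one. With it we generate a counter modulo $2^N$ on the points $z\ge0$, with a letter for each bit and for its complement. Let *same* and *diff* say that the counters at the two endpoints are equal and different, respectively.

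For $x\ge0$, the term $[B]\mathit{diff}$ says $\ell\le2^N$, and $\mathit{same}\wedge[B]\mathit{diff}$ says $\ell=2^N$. With $\langle\bar A\rangle$, the first lets us describe the initial configuration, and the second gives a shift by $2^N$. The rules (1) with $T=2^N+1$ yield ExpSpace-hardness.

For the upper bound, eliminate $L,\bar L$, and define the type $\tau(z)$ from the $A$- and $\bar A$-unknowns as in Lemma 4.3. For each unknown $[A]f$ add $[\bar B]f$, and for each $\langle A\rangle f$ add $\langle\bar B\rangle f$. The value of an $A$-unknown at the point $x$ can then be checked at $[x,x+1]$.

The *state* $s(x,y)$ consists of $\tau(x)$ and the values of the $B$- and $\bar B$-unknowns at $[x,y]$. Freeze everything except these unknowns at the intervals $[x,z]$ with $z>y$. The remaining equations depend on $x$ only through $s(x,y)$. So, in the least solution,

$$s(x,y)=s(x',y)\quad\text{implies}\quad s(x,y+1)=s(x',y+1).$$

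Put $\Sigma_y=\{s(x,y):x<y\}$ and $n_y=s(y-1,y)$. We obtain functions $g_y:\Sigma_y\to\Sigma_{y+1}$ with the following properties.

1. $\Sigma_{y+1}=g_y(\Sigma_y)\cup\{n_{y+1}\}$.
2. The one-step recurrences of the $B$- and $\bar B$-operators hold along $g_y$. The state $n_y$ has the values required by the absence of $B$-neighbours.
3. The $A$-unknowns in $\tau(y)$ agree with $n_{y+1}$, which carries $\tau(y)$. The $\bar A$-unknowns in $\tau(y)$ agree with $\Sigma_y$.
4. The constraints hold, and the types mark exactly one interval as $\iota$.
5. Along every forward path, each true $\langle\bar B\rangle f$ and each false $[\bar B]f$ is eventually witnessed.
6. Every state in $\Sigma_y$ descends from some $n_z$ with $z\le y$.

Conversely, take any sequence $(\tau(y),\Sigma_y,n_y,g_y)_{y\in\mathbb Z}$ with these properties. Label the intervals starting at $x$ by following the path from $n_{x+1}$. This gives a solution that meets the constraints.

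Properties 1–4 are local, given a flag for $\iota$. For property 5, guess checkpoints that are unbounded to the right. Mark all pending requests at each checkpoint, and require them to be met by the next. For property 6, guess checkpoints that are unbounded to the left. Mark the descendants of the states $n_z$ introduced since the previous checkpoint, and require every state to be marked at the next.

We thus seek a two-way infinite path, with one recurrence condition in each direction, in a graph whose vertices have exponential size. This reduces to finitely many reachability tests, so it can be decided in exponential space. ∎

**Lemma 4.5.** $\mathrm{Sat}(S)$ is undecidable if $S$ contains $O\bar O$, or contains $B\bar BE\bar E$, or contains $D\bar D$ and a third relation other than $L,\bar L$.

*Proof.* Since $D=B\circ E$, the second case reduces to the third. Up to mirror images, it remains to treat $O\bar O$, and $D\bar D$ with one of $\bar B,E,A,O$.

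*A common frame.* We use points $(s,t)$, ordered by $(s,t)\sqsubseteq(s',t')$ if $s'\le s$ and $t\le t'$. The relation $D$ leads to points that are smaller in this order, strictly in both coordinates. When $D\bar D$ is available, $(s,t)$ is the interval $[s,t]$.

For $O\bar O$, force $\iota=[-1,1]$ as in Theorem 3.6, and let $(s,t)$ be $[-s,t]$ for $s,t\ge1$. These intervals form the set $Q=\langle O\rangle\langle\bar O\rangle\iota$. On $Q$, the relations $\bar D$ and $D$ coincide with $O$ and $\bar O$. We can therefore express the four operators on subsets of $Q$. For the boxes, use

$$Q\wedge[O](p\vee x\ge0)\qquad\text{and}\qquad Q\wedge[\bar O](p\vee y\le0).$$

On intervals of length at least 2, the test $x\ge0$ is $\langle\bar O\rangle\iota\vee\langle\bar O\rangle\langle\bar O\rangle\iota$, and $y\le0$ is its mirror image.

*Parities and a starting point.* With $\bar B$ or $E$, we start from $\iota$, forced to have length above 10. In the other cases we can define fixed positive values of $s$ and $t$, and also their parities in the positive range. For this we shift a seed, close it under the shift by 4, and take unions. The required shifts and conversions are as follows.

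- With $A$, rows 3 and 4 compose to a shift by one, and $[A]$ converts $c$ into $r$.
- With $O$ and $D\bar D$, use row 5. The operator $\langle\bar O\rangle$ maps $e_2(P)$ to $c'(P+1)$, and the term of row 6 maps it to $r'(P+1)$.
- With $O\bar O$, use row 14, the identity $\langle O\rangle[O]c'(P)=r'(P)$, and their mirror images.

In these cases we start from the point $(10,20)$.

*Translations.* A *staircase* is a $\sqsubseteq$-antichain $G$ whose points are congruent modulo 2 in each coordinate. All our staircases stay away from the border of the frame, so vacuous boxes cause no errors. Since $G$ is an antichain,

$$
G+(-1,1)=\langle D\rangle G\wedge[D][D]\langle\bar D\rangle G,\qquad
G+(1,-1)=\langle\bar D\rangle G\wedge[\bar D][\bar D]\langle D\rangle G.
$$

For example, the first right-hand side says that $(s+1,t-1)$ lies between two members of $G$. The closures of $G$ are also definable:

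$${\downarrow}G=\langle\bar D\rangle(G+(-1,1)),\qquad {\uparrow}G=\langle D\rangle(G+(1,-1)).$$

The congruence modulo 2 now gives one more translation.

- With $\bar B$, we have $G+(0,1)=\langle B\rangle G\wedge{\downarrow}(G+(-1,1))$.
- With $E$, we have $G+(1,0)=\langle\bar E\rangle G\wedge{\uparrow}(G+(1,-1))$.
- Otherwise, ${\uparrow}G\wedge{\downarrow}(G+(-1,1))=G+\{-1,0\}\times\{0,1\}$, and the parity tests select $G+(0,1)$.

By composition, staircases can be translated by any fixed vector with positive coordinates.

*Simulation.* Let $o$ be the starting point plus $(2,2)$. Represent counters $u,w\ge0$ by the point $o+u(2,6)+w(2,4)$. Recursive rules generate the staircases

$$Z_1=o+\mathbb N(2,4),\qquad Z_2=o+\mathbb N(2,6),\qquad Z_1+(0,1),\qquad Z_2-(0,1).$$

The tests $u=0$, $w=0$, $u>0$ and $w>0$ are given by $Z_1$, $Z_2$, ${\uparrow}(Z_1+(0,1))$ and ${\downarrow}(Z_2-(0,1))$.

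Following Minsky [11], store the counters $a,b$ of a deterministic two-counter machine as $u=2^a3^b5^j$, with $w=0$. Start from $u=1$. For an increment or a decrement, choose the appropriate $(p,q)$ among $(1,10)$, $(1,15)$, $(2,5)$ and $(3,5)$. Add $(-p,q)$ to $(u,w)$ until $u=0$. Then add $(5,-1)$ until $w=0$, recording $u\bmod6$ in the control state. This residue answers the zero tests for $a$ and $b$.

Each of these moves increases both $s$ and $t$ by positive even amounts. The whole trajectory is therefore a staircase, and so is each of its subsets. Use one letter per control state, and one rule per move that translates the conjunction of a state and a test. The least valuation records exactly the run. After forbidding the halting state, the program is satisfiable exactly when the machine does not halt. ∎

**Theorem 4.6.** Let $S$ be closed under converse and different from $\{D,\bar D,L,\bar L\}$. Over $\mathbb Z$, the problem $\mathrm{Sat}(S)$ is:

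1. P-complete, if $S^\circ$ is $\emptyset$, $B\bar B$, $E\bar E$ or $D\bar D$;
2. ExpTime-complete, if $S^\circ$ is $A\bar A$;
3. ExpSpace-complete, if $S^\circ$ is $A\bar AB\bar B$ or $A\bar AE\bar E$;
4. undecidable, otherwise.

*Proof.* The first three items are Theorem 4.2, Lemma 4.3, and Lemma 4.4 with its mirror image. Any remaining set contains $O$, or contains both $B$ and $E$, or contains $D$ and one of $A,B,E$. Lemma 4.5 applies in each case. ∎

## 5. Conclusions

Over the integers, the Horn box fragments of $A$ and of $D$ singled out in [7] are P-complete, and so is that of every other single relation. If $L$ and $\bar L$ are left aside, the division into P-complete and PSpace-hard fragments is complete. The tractable fragments have models with only polynomially many irregular points. The hard ones can shift a pattern far enough to simulate a Turing machine.

We have not classified $D\bar DL$, $D\bar D\bar L$ and $D\bar DL\bar L$. In these fragments, the half-planes produced by $L$ and $\bar L$ destroy the symmetry used in Lemma 3.4. Decidability also remains unsettled here for many hard sets that are not closed under converse, such as $BE$ and $AD$. Finally, our proofs concern $\mathbb Z$ without point intervals, and other discrete orders need a separate analysis.
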